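# PAC Learning from a Hypercontractive Markov Chain: A Quadratic Law in the VC Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a trajectory is needed to learn a class of VC dimension $d$ from a stationary Markov chain that is only known to be hypercontractive, $\|P^\tau\|_{2\to4}\le1$. Such chains need not be $\beta$-mixing, so the usual reduction to independent samples is unavailable. For independent data, accuracy $\epsilon$ costs $\Theta(d/\epsilon)$ samples. For hypercontractive chains we show that it costs $\Theta(\tau d^2/\epsilon)$, at constant confidence and for $e^{-d}\le\epsilon\le1/d$. If the dual VC dimension is polynomial in $d$, the same law holds up to logarithms for all $\epsilon$ below a universal constant. The upper bound holds for every consistent learner and does not use *reversibility*. It starts from a norm bound on the composition of $P$ with a multiplication operator. The lower bound holds for every learner. On both sides, the exponent two comes from *monotone subsequences*.

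## 1 Introduction

**Motivation.** Guarantees for learning from one trajectory are usually proved by waiting until the chain has mixed in total variation and then applying the theory for independent samples. The waiting time grows with the dimension of the state, and it is infinite even for a stable linear Gaussian system with infinitely many coordinates. Hypercontractivity is a dimension-free alternative. It is preserved under products, it follows from a logarithmic Sobolev inequality (Gross, 1975), and it gives concentration for each fixed observable. A learner, however, chooses its hypothesis after seeing the trajectory. We ask what that choice costs.

**Related Literature and Outline of Paper.** For independent samples, the optimal realizable sample complexity is $\Theta((d+\ln(1/\delta))/\epsilon)$ (Ehrenfeucht et al., 1989; Hanneke, 2016). Aldous and Vazirani (1990) introduced a Markovian version of the model, and Vidyasagar (1997) named the extension of learning theory to dependent processes as a major open problem. Shalizi and Kontorovich (2013) note that a common bound on the $\beta$-mixing coefficients suffices for distribution-free guarantees, and they suspect that other weak dependence conditions do too. We settle the version of this question for hypercontractive chains. That formulation is ours.

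Existing bounds do not cover these chains uniformly. Yu (1994), Karandikar and Vidyasagar (2002) and Mohri and Rostamizadeh (2008) assume $\beta$-mixing. The bound of Gamarnik (2003) for finite chains grows with the number of states. Deb and Mukherjee (2024) use bracketing entropy, which the VC dimension does not bound. Adams and Nobel (2010) prove uniform convergence for every ergodic process, but with no rate. Under Dobrushin's condition, which is again a total variation assumption, the sample complexity stays linear in $d$ (Dagan et al., 2019; Chen et al., 2026).

Our starting point is the idea of Naeem and Pajic (2022). They bound the Feynman–Kac operator $e^rP$ by factoring it as $L^2\to L^q\to L^2$, so that the smoothing by $P$ pays for a singular multiplier. We take the multipliers to be indicators of very small sets. Section 2 develops the consequences. Section 3 proves the upper bound, Section 4 proves the lower bound, and Section 5 lists what remains open. Standard facts are stated in the Appendix.

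**Further implications of the analysis: uniform convergence.** The same argument bounds the expected uniform deviation by $\sqrt{\tau d/N}$ plus a term of order $1/N$ (Corollary 10). By the lower bound, the worst-case deviation is at least of order $\min\{1,\tau d^2/N\}$. Thus the rate $\sqrt{\tau d/N}$ suggested by independent sampling is false throughout $\tau d\ll N\ll\tau d^3$.

**Notations.** $K$ denotes a universal constant that may change from line to line, and $[n]=\{1,\dots,n\}$. Relative entropy is written $\mathrm{Ent}(\cdot\|\cdot)$. For a law $\nu$ of $(y_1,\dots,y_n)$, $\nu_I$ is the law of $y_I=(y_i)_{i\in I}$. The *trace* of a set $A$ on $y_I$ is $(\mathbf 1_A(y_i))_{i\in I}$. Times are *$m$-separated* if any two differ by at least $m$. Under a measure $\rho$, the distance between two sets is $\rho(A\triangle B)$.

### 1.1 Problem Statement

Let $(x_t)$ be a stationary Markov chain with invariant law $\mu$ and transition operator $P$. Call it *$\tau$-hypercontractive* if
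$$\|P^\tau\|_{L^2(\mu)\to L^4(\mu)}\le1 .$$
Let $\mathcal C$ be a countable class of measurable sets with VC dimension at most $d$ and dual VC dimension at most $d^*$. We take $d\ge1$ and $1\le d^*\le2^{d+1}$, which is always possible.

A learner knows $\mathcal C$, but not the chain or the target $c\in\mathcal C$. It observes $(x_t,\mathbf 1_c(x_t))_{t\le N}$ and must output a set $\hat c$ with
$$\Pr[\mu(\hat c\triangle c)>\epsilon]\le\delta .$$
Let $\mathcal N(d,\tau,\epsilon,\delta)$ be the least $N$ for which every such class has a learner that succeeds on all $\tau$-hypercontractive chains and all targets. *Is $\mathcal N$ finite, and is it just $\tau$ times the sample complexity for independent data?*

### 1.2 Contribution and Main Results

It is finite, but in the worst case it is larger by a factor of $d$. Put $D=d^2+\ln(1/\delta)$. For $d\ge30$, $\epsilon\le1/640$ and $\delta\le1/16$, Theorems 9 and 12 show that
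$$\frac{\tau D}{K\epsilon}\ \text{ samples are necessary,}\qquad K\tau\Big(\frac{D+d\ln(1/\epsilon)}{\epsilon}+D\ln(Dd^*)\Big)\ \text{ are sufficient.}$$
In particular, for large $d$,
$$\mathcal N(d,\tau,\epsilon,1/16)=\Theta(\tau d^2/\epsilon)\qquad\text{whenever } e^{-d}\le\epsilon\le1/d .$$
The hard classes have $d^*=O(\log d)$. So among classes with $d^*$ polynomial in $d$, the two bounds match up to logarithms for all $\epsilon\le1/640$.

## 2 Feynman–Kac Operators, Small Sets and Regular Measures

We assume $\tau=1$ until Theorem 9. Part (a) of the first lemma is the factorization of Naeem and Pajic. Its block form (1) is known as a hypermixing estimate (Chiyonobu and Kusuoka, 1988).

**Lemma 1.** (a) *For bounded $g\ge0$ and any finite set $I$ of times, $\mathbb E\prod_{t\in I}g(x_t)\le\|g\|_4^{|I|}$.*

(b) *Let $\eta=2^{-k}$ with $k\ge1$. Let $y_1,\dots,y_n$ be the states at increasing $4k$-separated times, with joint law $\mathbb P$. For every partition of $[n]$ into intervals $I_a$, all $f_a\ge0$ and every law $\nu$,*
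$$\mathbb E\prod_a f_a(y_{I_a})\le\prod_a\|f_a\|_{1/(1-\eta)},\tag{1}$$
$$(1-\eta)\sum_a\mathrm{Ent}(\nu_{I_a}\|\mathbb P_{I_a})\le\mathrm{Ent}(\nu\|\mathbb P).\tag{2}$$

*Proof.* (a) Multiplication by $g$ maps $L^4$ to $L^2$ with norm at most $\|g\|_4$. Hence $\|gP^j\|_{2\to2}\le\|g\|_4$ for $j\ge1$, and we compose these operators.

(b) By duality, $\|P^*\|_{4/3\to2}\le1$. Jensen's inequality $|Qf|^s\le Q|f|^s$, valid for Markov operators $Q$ and $s\ge1$, shows that $P$ and $P^*$ both contract $L^r$ into $L^{3r/2}$ for $r\ge2$. Let $q=2/\eta$, with conjugate exponent $q'$. Then $P^{2k}$ contracts $L^2$ into $L^q$ and, by duality, $L^{q'}$ into $L^2$. So each gap between blocks contracts $L^{q'}$ into $L^q$.

Block $a$ acts by
$$g\mapsto\mathbb E[f_a(y_{I_a})\,g(y_{\max I_a})\mid y_{\min I_a}].$$
Since $1/q'-1/q=1-\eta$, Hölder's inequality bounds its norm from $L^q$ to $L^{q'}$ by $\|f_a\|_{1/(1-\eta)}$. Composing gives (1). For (2), take $f_a=(d\nu_{I_a}/d\mathbb P_{I_a})^{1-\eta}$ and use $\mathbb E_\nu\ln f\le\mathrm{Ent}(\nu\|\mathbb P)+\ln\mathbb Ef$ with $f=\prod_af_a$. ∎

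**Remark 2.** Hyperboundedness together with $\|P^j-\mu\|_{2\to2}\to0$ implies $\tau<\infty$. Indeed, some power of $P$ is then bounded from $L^2$ to $L^4$. For large $\tau$ and all centered $f$, the function $g=P^\tau f$ therefore satisfies $\|g\|_4\le\|f\|_2/2$. For constant $a$ we get $\|a+g\|_4^4\le a^4+8a^2\|g\|_4^2+3\|g\|_4^4\le\|a+f\|_2^4$.

**Standing conventions.** Until Theorem 9, $\mathcal C$ is finite, $N\ge2$ and $\delta\in(0,1)$. For a sufficiently large universal $K_0\ge600^2$, put
$$n=\lceil K_0D\rceil,\qquad\Lambda=\text{the least power of two}\ge10^4ndd^*,\qquad\eta=\Lambda^{-9},\qquad m=36\log_2\Lambda .$$
Replace each state by the atom of $\mathcal C$ containing it, discard null atoms, and identify sets that then coincide. The space $\Omega$ of atoms is finite. Fix $n$ times that are $m$-separated, and let $y\in\Omega^n$, with law $\mathbb P$, be the atoms at those times. We use only (1) and (2), which are symmetric under time reversal.

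The next lemma shows that a very small set, chosen without seeing a point, is unlikely to contain it.

**Lemma 3.** *Let $V,Y,W$ be finite-valued random variables, where $Y\in\Omega$ has law $\rho$ and $V$ takes at most $e^\ell$ values. Let $p\ge2$, $h\ge2p$ and $0<\kappa(\ell+5dd^*h)\le h/(2p)$. Suppose that for all $v,B,G$,*
$$\Pr(V=v,\ Y\in B,\ W\in G)\le\big(\Pr(V=v)\,\rho(B)\big)^{1-\kappa}\Pr(W\in G)^{1/p}.\tag{3}$$
*If $\Phi,\Phi'\in\mathcal C$ are functions of $(V,W)$ with $\rho(\Phi\triangle\Phi')\le e^{-h}$, then $\Pr(Y\in\Phi\triangle\Phi')\le14e^{-h/(2p)}$.*

*Proof.* Set $\Phi=\Phi'$ at values of $(V,W)$ that do not occur. For $i\ge0$ take an $e^{-2^ih}$-net of $\mathcal C$ under $\rho$, of size at most $e^{2d2^ih}$. Let $\Phi_i,\Phi_i'$ be the elements nearest to $\Phi,\Phi'$. Put
$$L_i=(\Phi_i\triangle\Phi_{i+1})\cup(\Phi_i'\triangle\Phi_{i+1}'),$$
and add $\Phi_0\triangle\Phi_0'$ to $L_0$. These sets cover $\Phi\triangle\Phi'$ up to $\rho$-null points, and $\rho(L_i)\le7e^{-2^ih}$.

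The set $L_i$ is a union of atoms $a$ generated by the nets $i$ and $i+1$. There are at most $e^{5dd^*2^ih}$ such atoms. Let $q_{v,a}=\Pr(V=v)\rho(a)$ and $r_{v,a}=\Pr(a\subset L_i(v,W))$. Then $\sum q_{v,a}=1$ and $\sum q_{v,a}r_{v,a}\le7e^{-2^ih}$. By (3) and Hölder's inequality with weights $1/p$, $1-\kappa-1/p$ and $\kappa$,
$$\Pr(Y\in L_i)\le\sum_{v,a}(q_{v,a}r_{v,a})^{1/p}q_{v,a}^{1-\kappa-1/p}\le7e^{-2^ih/p}e^{\kappa(\ell+5dd^*2^ih)}\le7e^{-2^ih/(2p)}.$$
Sum over $i$. ∎

Under $\mathbb P$, inequality (1) gives (3) with $\kappa=\eta$ and $p=2$, where $Y=y_s$, $W=y_{>s}$ and $V$ is any function of $y_{<s}$. The two sides may be exchanged.

Next we show that every event carries a measure under which neither the past nor the future predicts the present. The extremal choice is in the spirit of the density-restoring arguments of Göös et al. (2017).

**Lemma 4.** *If $\mathbb P(E)\ge e^{-H}$, there is a law $\nu$ on $E$ with $\mathrm{Ent}(\nu\|\mathbb P)\le2\Lambda^2H$ such that*
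$$\big|\mathbb E_\nu[\mathbf 1_\Phi(y_s)-\nu_s(\Phi)]\big|\le1/32$$
*for every $s$ and every $\Phi\in\mathcal C$ that is a function of $y_{>s}$ alone or of $y_{<s}$ alone.*

*Proof.* Put $\kappa=\Lambda^{-2}$ and
$$J_{\mathbb P}(\nu)=\frac{1-\kappa}{n-1}\sum_{t=1}^{n-1}\big[\mathrm{Ent}(\nu_{\le t}\|\mathbb P_{\le t})+\mathrm{Ent}(\nu_{>t}\|\mathbb P_{>t})\big]-\mathrm{Ent}(\nu\|\mathbb P).$$
Let $\nu$ maximize $J_{\mathbb P}$ over laws on $E\cap\operatorname{supp}\mathbb P$. By (2), $J_{\mathbb P}(\nu)\le-\frac\kappa2\mathrm{Ent}(\nu\|\mathbb P)$. Since $J_{\mathbb P}(\mathbb P(\cdot\mid E))\ge-H$, the entropy bound follows.

Define $J_\nu$ in the same way with reference law $\nu$. On the simplex of laws $\nu'\ll\nu$, the difference $J_{\mathbb P}-J_\nu$ is affine. Both functions have zero derivative at the interior point $\nu$, so the difference is constant. Thus $J_\nu(\nu')\le J_\nu(\nu)=0$.

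Let $W$ be the side of $s$ on which $\Phi$ depends. Every cut $t$ has a block containing $s$, and one cut also has the block $W$ unless $W$ is empty. Data processing gives
$$(1-\kappa)\mathrm{Ent}(\nu'_s\|\nu_s)+\tfrac1{2n}\mathrm{Ent}(\nu'_W\|\nu_W)\le\mathrm{Ent}(\nu'\|\nu).\tag{4}$$
Taking $\nu'=\nu(\cdot\mid y_s\in B,\,W\in G)$ yields (3) under $\nu$, with constant $V$ and $p=2n$.

Let $\Phi_0$ be nearest to $\Phi$ in an $e^{-\Lambda}$-net under $\nu_s$ of size at most $e^{2d\Lambda}$. Lemma 3 gives $\nu(y_s\in\Phi\triangle\Phi_0)\le14e^{-\Lambda/(4n)}$. Let $Z$ be the atom of this net that contains $y_s$. Its Shannon entropy satisfies $\mathsf H(Z)\le3dd^*\Lambda$. Averaging (4) over $\nu'=\nu(\cdot\mid Z)$ bounds the mutual information by $I(Z;W)\le2n\kappa\mathsf H(Z)$.

The indicator $\mathbf 1_{\Phi_0}(y_s)$ is a function of $(Z,W)$. By Pinsker's inequality, the quantity to be bounded is at most
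$$14e^{-\Lambda/(4n)}+e^{-\Lambda}+\sqrt{3ndd^*/\Lambda}<1/32 .\qquad∎$$

## 3 Hypercontractivity and Finite VC Dimension Imply Learning

A hypothesis can overfit by differing from a fixed approximation on a tiny set that contains many sample points. Lemma 1 limits the number of such points at each scale, but the number of scales is unbounded. We assign a scale to each point. We then show that points whose scales are monotone in time support exponentially many traces, so there are only $O(d)$ of them.

**Cells.** Let $\beta_i=2^i\cdot8\ln N$. Take Voronoi partitions of $e^{-\beta_i}/2$-nets of $\mathcal C$ under $\mu$, and form their successive common refinements. This gives nested partitions of $\mathcal C$. The one with exponent $\beta_i$ has at most $e^{4d\beta_i}$ *cells*, each of diameter at most $e^{-\beta_i}$.

Fix an ordering of $\mathcal C$, and let the *representative* $C_v$ be the first member of the cell $v$. Let $A^\circ$ be the representative of the cell of $A$ at exponent $\beta_0$. It takes at most $N^{32d}$ values, and $\mu(A\triangle A^\circ)\le N^{-8}$. *Level $j$* means the partition with exponent $h_j=\Lambda^{4j+2}\beta_0$.

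**Requirements.** A *requirement* is a triple $\alpha=(S,U,f)$, where $S$ is a nonempty prefix or suffix of $[n]$, $U\subset S^c$ and $f\in[2^n]$. A cell *meets* $\alpha$ if its members have at least $f$ distinct traces on $y_U$. This depends only on $y_{S^c}$. There are at most $e^{3n}$ requirements.

The following lemma attaches one vector $g$ to each cell and makes it attainable from both directions of time.

**Lemma 5.** *For each $j\ge1$ and each prefix or suffix $S$, there is a list $\mathcal L_j(S)$ of at most $e^{\Lambda^3h_j}$ functions of $y_{S^c}$, with values in the level-$(j+1)$ cells, such that the following holds with probability at least $1-e^{-h_j}$.*

**(P1)** *Let $w^*$ be a level-$(j+1)$ cell, contained in the level-$j$ cell $v$. There is $g\in[0,1]^n$ such that, for every $\alpha=(S,U,f)$ met by $w^*$, the vector $g_S$ is within $1/8$ in supremum norm of*
$$V_\alpha=\operatorname{conv}\{\text{trace of }C_w\text{ on }y_S:\ w\in\mathcal L_j(S),\ w\subset v,\ w\text{ meets }\alpha\}.$$

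*Proof.* A *datum* consists of a level-$j$ cell $v$, requirements $\alpha_i=(S_i,U_i,f_i)$ for $i=0,\dots,n$, and a vector $\lambda=(\lambda^i_s)_{i,\,s\in S_i}$ from a fixed $1/32$-net of the unit $\ell_1$ ball. The number of data is at most
$$e^{4dh_j}e^{3n(n+1)}65^{n(n+1)}\le e^{5dh_j}.$$

Fix a datum and put $H=6dh_j$. Let $E_1$ be the event that some level-$(j+1)$ cell $w^*\subset v$ meets every $\alpha_i$. While $\mathbb P(E_r)\ge e^{-H}$, perform the following round.

Take $\nu$ from Lemma 4 for $E_r$. Among the level-$(j+1)$ cells $w\subset v$ that meet $\alpha_i$, let $w_i$ be the first minimizer of $\sum_{s\in S_i}\lambda_s^i\nu_s(C_w)$. Use a fixed cell if there is none. Then $w_i$ is a function of $y_{S_i^c}$, and we add it to $\mathcal L_j(S_i)$. Define
$$\Gamma=\min_{g\in[0,1]^n}\sum_i\sum_{s\in S_i}\lambda_s^i\big(\mathbf 1_{C_{w_i}}(y_s)-g_s\big),\qquad E_{r+1}=E_r\cap\{\Gamma>1/16\}.$$

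On $E_r$ we may substitute $g_s=\nu_s(C_{w^*})$. The minimality of each $w_i$ gives
$$\Gamma\le\sum_i\sum_{s\in S_i}\lambda_s^i\big(\mathbf 1_{C_{w_i}}(y_s)-\nu_s(C_{w_i})\big),$$
so $\mathbb E_\nu\Gamma\le1/32$. Since $\Gamma\ge-1$, we have $\nu(E_r\setminus E_{r+1})\ge1/34$. The inequality $\nu(G)\ln(1/\mathbb P(G))\le\mathrm{Ent}(\nu\|\mathbb P)+\ln2$ then gives
$$\mathbb P(E_r\setminus E_{r+1})\ge e^{-100\Lambda^2H}.$$
There are therefore at most $e^{600d\Lambda^2h_j}$ rounds per datum, which proves the bound on the lists. The final events $E_r$, over all data, have total probability at most $e^{-dh_j}$.

Take $y$ outside these events, a cell $w^*\subset v$, and any $n+1$ requirements met by $w^*$. For each $\lambda$ in the net, some round had $\Gamma\le1/16$. So for every $\lambda$ in the unit $\ell_1$ ball,
$$\min_{g\in[0,1]^n,\ u^i\in V_{\alpha_i}}\ \sum_i\langle\lambda^i,u^i-g_{S_i}\rangle\le\tfrac1{16}+\tfrac1{32}<\tfrac18 .$$
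By the minimax theorem, one $g$ is within $1/8$ of all $n+1$ sets $V_{\alpha_i}$. Each requirement is a convex constraint on $g\in\mathbb R^n$, so Helly's theorem gives one $g$ for all of them. ∎

For $j\ge1$, a level-$(j-1)$ cell $u$ and a requirement $\alpha=(S,U,f)$, call a pair $(w,w')\in\mathcal L_j(S)\times\mathcal L_{j+1}(S)$ *admissible* if both cells meet $\alpha$ and lie in a common level-$j$ cell inside $u$. Its *difference set* is $\{s\in S:y_s\in C_w\triangle C_{w'}\}$.

**Lemma 6.** *With probability at least $1-e^{-h_0}$, (P1) and the following hold for all $j\ge1$.*

**(P2)** *If $w\in\mathcal L_j(S)$, every trace of a member of $w$ on $y_{S^c}$ is realized by a member of $w$ that agrees with $C_w$ on $y_S$.*

**(P3)** *For every $u$ and $\alpha$, the difference sets of admissible pairs are closed under taking subsets.*

*Proof.* By symmetry, let $S$ be a prefix.

For (P2), fix a list entry $w$, a pattern on $S^c$ and $s\in S$. Let $\Phi$ be the first member of $w$ with that pattern, or $C_w$ if there is none. Apply Lemma 3 to $\Phi$ and $C_w$, with $W=y_{>s}$, constant $V$ and $h=h_{j+1}$. The total failure probability at level $j$ is at most
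$$2n^2\,2^n\,e^{\Lambda^3h_j}\cdot14e^{-h_{j+1}/4}\le e^{-h_j}.$$

For (P3), fix $u$, $\alpha$, $B\subset S$ and $s\in S\setminus B$. Let $\Phi,\Phi'$ be the representatives of the first admissible pair whose difference set contains $B$, with $\Phi=\Phi'$ fixed if there is none. Then $\mu(\Phi\triangle\Phi')\le e^{-h_j}$.

Every level-$(j+1)$ representative is also a level-$(j+2)$ representative. So the choice depends only on $W=y_{>s}$ and on the tuple $V$ of atoms containing $y_1,\dots,y_{s-1}$ in the partition generated by the level-$(j+2)$ representatives. Lemma 3 applies with $h=h_j$ and
$$\ell=5ndd^*h_{j+2}\le\Lambda^9h_j/2000 .$$
It gives $\mathbb P(y_s\in\Phi\triangle\Phi')\le14e^{-h_j/4}$. Summing over the at most $e^{4dh_{j-1}}e^{3n}2^nn$ choices gives at most $e^{-h_j/8}$. Outside that event, the selected pair has difference set exactly $B$ whenever it exists.

Finally, $\sum_{j\ge1}3e^{-h_j/8}\le e^{-h_0}$. ∎

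**Theorem 7.** *Suppose (P1)–(P3) hold. For every $A\in\mathcal C$, some level-2 representative in the level-1 cell of $A$ agrees with $A$ on more than $n/6$ of the points $y_1,\dots,y_n$.*

*Proof.* Let $a$ be the trace of $A$ on $y$, and let $v_j$ be the level-$j$ cell of $A$. Let $g^j$ be the vector given by (P1) for $w^*=v_{j+1}$. Every cell meets the requirement $([n],\emptyset,1)$, and $v_j=\{A\}$ for large $j$. Hence $\|g^j-a\|_\infty\le1/8$ for large $j$.

Put $T=\{t:|g_t^1-a_t|\ge1/2\}$. For $t\in T$, define its scale $j(t)$ as the last $j$ with $|g^j_t-a_t|\ge1/2$. Suppose $T$ is nonempty. By the Erdős–Szekeres theorem, there are $k\ge\sqrt{|T|}/3$ elements of $T$ on which $j(\cdot)$ is weakly monotone and constant modulo 3. Assume it is nondecreasing; the other case uses suffixes in place of prefixes.

Group these $k$ times by scale into consecutive sets $T_1,\dots,T_r$, with scales satisfying $j_{i+1}\ge j_i+3$. Put $U_i=T_i\cup\dots\cup T_r$. Let $F_i$ be the number of traces of $v_{j_i-1}$ on $y_{U_i}$, with $U_{r+1}=\emptyset$ and $F_{r+1}=1$. We claim that
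$$F_i\ge2^{|T_i|/16}F_{i+1}.\tag{5}$$

The requirement $\alpha=([\max T_i],U_{i+1},F_{i+1})$ is met by $v_{j_i+2}$ and $v_{j_i+1}$. This is trivial for $i=r$, and otherwise both cells contain $v_{j_{i+1}-1}$. Use the convex combinations in (P1) at levels $j_i$ and $j_i+1$ to draw independent listed cells $w,w'$. They form an admissible pair for $u=v_{j_i-1}$ and $\alpha$.

At each $t\in T_i$, the set $C_w$ disagrees with $A$ with probability at least $3/8$, and $C_{w'}$ agrees with $A$ with probability at least $3/8$. So the difference set of some admissible pair contains a set $T'\subset T_i$ with $|T'|\ge|T_i|/8$.

By (P3), all $2^{|T'|}$ subsets of $T'$ are difference sets. The representatives occurring in admissible pairs must therefore have at least $2^{|T'|/2}$ traces on $y_{T'}$. By (P2), each of these combines with at least $F_{i+1}$ traces on $y_{U_{i+1}}$, using members of $v_{j_i-1}$. This proves (5).

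Thus $\mathcal C$ has at least $2^{k/16}$ traces on $k$ points. Sauer's lemma forces $k\le140d$, so $|T|\le(420d)^2\le n/2$.

Finally, use (P1) at level 1 with the requirement $([n],\emptyset,1)$. It gives a random level-2 representative in $v_1$ that agrees with $A$ at each $t\notin T$ with probability at least $3/8$. Some outcome agrees on at least $3n/16$ points. ∎

**Theorem 8.** *With probability at least $1-\delta$, for every $A\in\mathcal C$, the set $\{t\le N:x_t\in A\triangle A^\circ\}$ is covered by $n$ intervals of $m$ consecutive times.*

*Proof.* A union bound over the at most $N^n$ choices of $m$-separated times shows that Theorem 7 applies to all of them, except with probability $N^ne^{-h_0}\le\delta/2$.

Call $C_v\triangle C_w$ an *$i$-link* if $v$ is a cell at exponent $\beta_i$ and $w\subset v$ is a cell at exponent $\beta_{i+1}$. There are at most $e^{8d\beta_i}$ such links. By (1), a given one is visited at $b$ times that are $m$-separated with probability at most $N^be^{-(1-\eta)\beta_ib}\le e^{-\beta_ib/2}$. Take $b=\lceil16d+1+2^{-i}\ln(1/\delta)\rceil$. Except with probability $\delta\sum_ie^{-\beta_i/2}\le\delta/2$, every $i$-link has at most $17d+2^{-i}\ln(1/\delta)$ visits that are $m$-separated.

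Suppose now that $A$ and $A^\circ$ disagree at $n$ times that are $m$-separated. The representative from Theorem 7 disagrees with $A^\circ$ at more than $n/6$ of them. But it is joined to $A^\circ$ by $10\log_2\Lambda$ links, so
$$n/6<170\,d\log_2\Lambda+2\ln(1/\delta).$$
Since $\log_2\Lambda\le K(d+\ln n)$, this is false for large $K_0$. So there are no such $n$ times, and a greedy choice of intervals gives the cover. ∎

We now drop the standing conventions.

**Theorem 9.** *Let the chain be $\tau$-hypercontractive, $c\in\mathcal C$, $\epsilon\in(0,1)$ and $\delta\le1/16$. If*
$$N\ge K\tau\Big(\frac{D+d\ln(1/\epsilon)}{\epsilon}+D\ln(Dd^*)\Big),$$
*then with probability at least $1-\delta$, every $A\in\mathcal C$ that agrees with $c$ on $x_1,\dots,x_N$ has $\mu(A\triangle c)\le\epsilon$.*

*Proof.* By keeping every $\tau$-th state we may take $\tau=1$. The failure event is an increasing union over finite subclasses, so we may take $\mathcal C$ finite.

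Apply Theorem 8 with $\delta/2$. Take $4n$ consecutive blocks of length $\lfloor N/(4n)\rfloor\ge m$. If $A$ is consistent, its $n$ intervals meet at most $2n$ blocks. So $A^\circ\triangle c$ is not visited during $2n$ whole blocks, of total length at least $N/4$. If $\mu(A\triangle c)>\epsilon$, this set has measure at least $\epsilon/2$.

Apply Lemma 1(a) to the indicator of its complement, and take a union bound over $A^\circ$ and the blocks. The probability is at most $N^{32d}2^{4n}e^{-\epsilon N/32}\le\delta/2$. ∎

**Corollary 10.** *For a $\tau$-hypercontractive chain and any measurable set $c$,*
$$\mathbb E\sup_{A\in\mathcal C}\Big|\frac1N\sum_{t\le N}\mathbf 1_{A\triangle c}(x_t)-\mu(A\triangle c)\Big|\le K\Big(\sqrt{\frac{\tau d}N}+\frac{\tau d^2\ln(2dd^*)}N\Big).$$

*Proof.* The bound is trivial for $N<2\tau$. Otherwise, averaging over residue classes of time reduces it to $\tau=1$, and monotone convergence reduces it to finite $\mathcal C$.

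The map $A\mapsto A^\circ$ does not depend on $\delta$. Integrating Theorem 8 over $\delta$ shows that replacing $A$ by $A^\circ$ costs at most $Kd^2\ln(2dd^*)/N$.

For $|\phi|\le1$ with $\mu(\phi^2)\le v$ and $|\theta|\le1/8$, Lemma 1(a) gives
$$\mathbb E\exp\Big(\theta\sum_t(\phi(x_t)-\mu(\phi))\Big)\le e^{4N\theta^2v}.$$
The expected maximal deviation of $M$ such functions is thus at most $K(\sqrt{v\ln(2M)/N}+\ln(2M)/N)$. Chain through $2^{-i}$-nets for $i\le\log_2N$, and then pass to $A^\circ$. The total is at most $K(\sqrt{d/N}+d\ln^2N/N)\le K(\sqrt{d/N}+d^2/N)$. ∎

**Example 11.** Consider $x_{t+1}=ax_t+\sqrt{1-a^2}\,w_t$ on $\mathbb R^{\mathbb N}$, with $0<|a|<1$ and independent standard Gaussian coordinates. By Nelson (1973), it is $\tau$-hypercontractive once $|a|^\tau\le1/\sqrt3$, so Theorem 9 applies. The empirical correlation between the coordinates of $x_0$ and $x_t$ is almost surely $a^t$, whereas it is zero for independent copies. Every $\beta$-mixing coefficient therefore equals one, and bounds based on those coefficients say nothing.

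## 4 Every Learner Needs Quadratically Many Samples

We construct a chain in which two states jointly reveal the path between them, although the chain is hypercontractive. This resembles the bilateral determinism of Ornstein and Weiss (1975). Making the informative states rare is the device of Ehrenfeucht et al. (1989).

**Theorem 12.** *Let $d\ge30$, $\epsilon\le1/640$, $\delta\le1/16$ and $n=\lfloor(d/30)^2\rfloor$. Suppose*
$$N\le\frac{\tau\max\{n,\ln(1/\delta)\}}{640\,\epsilon}.$$
*There is a class on a finite set, with VC dimension at most $d$ and dual VC dimension at most $2\log_2d$, for which every learner has error greater than $\epsilon$ with probability greater than $\delta$ on some $\tau$-hypercontractive chain and target. The learner may be randomized and improper. For $\tau=1$ the chains are reversible.*

*Proof.* Put $p=32\epsilon/\tau$, $M=N+\tau-1$ and $L=10n^2$.

**The base chain.** On $\Omega_0=\{0,\dots,L\}$ draw independent *heights*, equal to $0$ with probability $1-p$ and otherwise uniform on $[L]$.

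Given a reversible chain on $\Omega_{\ell-1}$, let $\Omega_\ell$ consist of pairs $(\omega,b)$. Here $\omega\in\Omega_{\ell-1}$, and $b$ is a binary array with one row of length $r_\ell$ for each unordered pair of states of $\Omega_{\ell-1}$, repetitions allowed. One step moves $\omega$ to $\omega'$, flips the whole row $\{\omega,\omega'\}$, and then flips every bit independently with probability $1/4$. This chain is reversible, with $b$ uniform and independent of $\omega$ at stationarity.

Let $P_\ell$ be its operator, and put $\phi(\omega)=\|f(\omega,\cdot)\|_2$. The inequalities of Minkowski and Bonami give
$$\|P_\ell f(\omega,\cdot)\|_4\le P_{\ell-1}\phi(\omega).$$
By induction, $\|P_\ell\|_{2\to4}\le1$. Let $(x_t)$ be the chain on $\Omega_L$. A state of height $\ell\ge1$ is *active*, and its *name* is its projection to $\Omega_\ell$.

**Good trajectories.** Call $x_1,\dots,x_M$ *good* if:

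1. At most $n$ states are active, their heights are distinct, and these heights have no monotone subsequence of length $q=\lceil6\sqrt n\rceil$.
2. The projections of the states to $\Omega_1$ are distinct.
3. For all $s<u$, all $\ell$ and every row $e$ at layer $\ell$, the majority bit in row $e$ of $b_s\oplus b_u$ equals the parity of the number of times the $\Omega_{\ell-1}$-path traverses $e$ between $s$ and $u$.

The accumulated noise in $b_s\oplus b_u$ has independent bits of mean $(1-2^{s-u})/2$. Choose odd $r_1,r_2,\dots$ successively large, so that conditions 2 and 3 fail with total probability at most $1/10$.

Let $\mathcal R$ consist of the empty set and the sets of names of good trajectories. We show:

**(V)** *If $Y\subset R\in\mathcal R$ and $|Y|>24\sqrt n$, there is $z\in Y$ that belongs to every $R'\in\mathcal R$ containing all but at most one element of $Y\setminus\{z\}$.*

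Order $Y$ by time in a good trajectory for $R$. The elements with no higher element before them form an increasing sequence. So do those with exactly one higher element before them. The same holds with time reversed. Each of these four sequences has length below $6\sqrt n$, so some $z\in Y$ has two higher elements on each side.

Then $R'$ contains a higher element from each side. If $z$ has height $\ell$, both of these names include their arrays at layer $\ell+1$. By conditions 2 and 3, majority decoding of these arrays shows an odd count for an edge at $z$. Condition 3 for $R'$ forces its trajectory to traverse that edge. So one of its states projects to $z$, and that state has height $\ell$ and name $z$. This proves (V).

**The class.** A *gate* is a pair $(R,z)$, where $R\in\mathcal R$ and $z\notin R$ is a name. It *involves* the names in $R\cup\{z\}$. For an assignment $\gamma$ of bits to the gates, define
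$$\mathrm{tag}_\gamma(z)=\gamma\text{ restricted to the gates not involving }z,\qquad\mathrm{lab}_\gamma(z)=\bigoplus_{R\in\mathcal R:\ z\notin R}\gamma_{(R,z)}.$$

Let $\bar x_t=(x_t,\dots,x_{t+\tau-1})$. This window chain is $\tau$-hypercontractive, since its $\tau$-step operator is a conditional expectation followed by $P_L$. The name of a window is that of its first active state, if there is one.

Instance $\gamma$ is the window chain with $\mathrm{tag}_\gamma$ of the name appended to each state. Nameless windows get a dummy tag. Each instance is an isomorphic copy of the window chain inside one finite space of pairs (window, tag). Its target $c_\gamma$ consists of the pairs that have a name $z$, carry $\mathrm{tag}_\gamma(z)$, and satisfy $\mathrm{lab}_\gamma(z)=1$. Let $\mathcal C=\{c_\gamma\}$.

**Its dimensions.** The points of a shattered set lie in a common $c_\gamma$, so they have distinct names. Let $Y$ be the set of these names. For $y\in Y$, choose $\gamma'$ whose target contains exactly the other points.

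Every gate at which $\gamma$ and $\gamma'$ differ involves all of $Y\setminus\{y\}$, because those tags agree. The tag or the label of $y$ differs, so one such gate $(R,z)$ either does not involve $y$ or has $z=y$. In both cases $R$ omits $y$ and contains all but at most one element of $Y\setminus\{y\}$.

One of these sets $R$ contains at least $|Y|-2$ elements of $Y$. If $|Y|-2>24\sqrt n$, property (V) applied to $Y\cap R$ contradicts the previous paragraph. Hence $|Y|\le24\sqrt n+2\le d$.

Two distinct targets share at most $n+1$ pairs (name, tag). So a dually shattered family of $k\ge2$ targets has $2^{k-2}\le n+1$, which gives $k\le2\log_2d$.

**Indistinguishability.** Draw $\gamma$ uniformly. Named windows have mass $1-(1-p)^\tau\ge16\epsilon$. The learner therefore fails if its error, conditional on a named test window, exceeds $1/16$.

Fix a training trajectory whose set of names is $R\in\mathcal R$, and a test window with name $z\notin R$. Flipping $\gamma_{(R,z)}$ preserves the training tags, the training labels and the test tag, but it changes the test label. Averaged over $\gamma$, the learner errs on this test window with probability $1/2$.

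Suppose first that $n\ge\ln(1/\delta)$. Then $pM\le n/10$. The three parts of condition 1 fail with probabilities at most $1/10$, $1/20$ and $2\binom nq/q!\le1/20$. So the trajectory is good with probability at least $1/2$. An independent test name lies in $R$ with probability at most $n/L\le1/10$. The mean conditional error thus exceeds $1/5$, and the learner fails with probability at least $1/5-1/16>\delta$.

Suppose instead that $n<\ln(1/\delta)$. Then $pM\le\ln(1/\delta)/10$, so no state is active with probability at least $e^{-2pM}\ge\delta^{1/5}$. On this event $R=\emptyset$, and the mean conditional error is $1/2$. The learner fails with probability at least $\delta^{1/5}/4>\delta$.

In both cases some $\gamma$ does at least as badly as the average. ∎

**Remark 13.** With a flip probability close enough to $1/2$, the same construction has $\|P^\tau\|_{2\to r}\le1$ for any prescribed $r<\infty$. Strengthening the exponent in the assumption does not remove the quadratic cost.

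## 5 Conclusion and Future Work

Hypercontractivity is enough for distribution-free PAC learning, with no dependence on a mixing time or on the size of the state space. It does not preserve the sample complexity of independent data, since $d$ becomes $d^2$.

Our bounds do not match in two ranges. For $\epsilon<e^{-d}$, the term $d\ln(1/\epsilon)/\epsilon$ dominates. It is unavoidable for arbitrary consistent learners even on independent data (Auer and Ortner, 2007), but a voting rule may remove it. For $\epsilon>1/d$ and exponentially large dual dimension, we only place the sample complexity between $\tau d^2/\epsilon$ and $\tau d^3$. Real-valued classes of finite fat-shattering dimension are another natural direction.

## 6 Appendix

**Preliminaries.** The *atoms* of a finite family of sets are the nonempty cells of its Venn diagram. The *dual VC dimension* of $\mathcal C$ is the largest $k$ such that some $k$ members generate $2^k$ atoms. We use the following published results.

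1. **Counting** (Sauer, 1972; Assouad, 1983). A class of VC dimension at most $d$ has at most $(ek/d)^d$ traces on $k\ge d$ points. Any $M$ members generate at most $(M+1)^{d^*}$ atoms. The dual dimension is less than $2^{d+1}$.
2. **Nets** (Haussler, 1995). Under any probability measure, the class contains an $\epsilon$-net of size at most $e(d+1)(2e/\epsilon)^d\le(30/\epsilon)^d$.
3. **Monotone subsequences** (Erdős and Szekeres, 1935). Every real sequence of length $k$ has a weakly monotone subsequence of length at least $\sqrt k$.
4. **Helly's theorem.** Finitely many convex subsets of $\mathbb R^n$ have a common point if every $n+1$ or fewer of them do.
5. **Noise on the cube** (Bonami, 1970). Flipping each bit independently with probability $(1-\varrho)/2$ contracts $L^2$ into $L^r$ of the uniform measure when $0\le\varrho\le(r-1)^{-1/2}$.
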